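# Inverting Residual Plots: Recovery of Additive Cox Models under Known or Covariate-Independent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Plots of Cox–Snell or martingale residuals against one covariate at a time are the usual guide to functional form in Cox regression. They are distorted by large effects, by dependent covariates and by censoring. We show that the distortion can be undone exactly. Consider an additive Cox model with bounded effects and a positive chance of complete follow-up. Given the distributions of the covariates, of the censoring and of the pooled outcomes, any working model and its residual plots determine the true regression function. For covariate-independent censoring, inverting the plots from the empty model is a convex problem, and the solution attains the complete-data minimax rate for smooth effects. In particular, Cox regression coefficients can be estimated at rate $\sqrt n$ from marginal log-rank statistics, the pooled residuals and a sample of covariates. The same rates are attained under known covariate-dependent censoring. When that dependence is unknown, the plots may not determine even the order of the risks.

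**Keywords and phrases:** Cox–Snell residuals, martingale residuals, covariate order method, functional form, additive models, summary statistics, minimax rates

## 1.1 Introduction

Let a lifetime have hazard $\alpha_0(t)\exp\{g_1(x_1)+\cdots+g_m(x_m)\}$. A standard way to learn the shapes of the $g_j$ is to fit a simple working model, often the empty one, and to plot its residuals against each covariate. Therneau, Grambsch and Fleming (1990) proposed this with martingale residuals, and Lin, Wei and Ying (1993) studied the cumulative version. Kvaløy and Lindqvist (2004) obtained such plots by applying their covariate order method to Cox–Snell residuals.

The usual justification is an approximation for small effects, and the plots are known to mislead when covariates are correlated (Therneau and Grambsch, 2000, chapter 5). The available remedies return to the individual records. They modify the residual analysis (Grambsch, Therneau and Fleming, 1995; León and Tsai, 2004), or they fit the additive model directly (Huang, 1999; Kvaløy and Lindqvist, 2003; Hiabu et al., 2021). This leaves open whether the original plots have lost the functional forms or only scrambled them. In an additive least squares model nothing is lost, because the marginal regressions are the right-hand sides of the normal equations. Cox's partial likelihood has no such reduction, since it involves the joint covariates of every risk set.

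We answer the question for bounded effects and a positive chance of complete follow-up. The covariate distribution, the pooled outcome distribution and the working fit are taken as given.

- If the censoring distribution is known, or does not depend on the covariates, the plots determine an additive Cox model. The effects need not be small, and the covariates may have any dependence (Theorem 1.2.1).
- Under independent censoring and two overlap conditions, every lifetime regression has the same empty-model martingale residual plots as exactly one additive Cox model (Theorem 1.2.2).
- Under unknown covariate-dependent censoring, the plots can fail to distinguish a monotone effect from a non-monotone one (Proposition 1.2.2).
- Under known or independent censoring, smoothed plots can be inverted without loss in the rate of convergence (Theorem 1.2.3 and Section 1.3).

The key is Lemma 1.2.1, which shows that the residual plots and the pooled distribution of the observation times are margins of one and the same measure. Uniqueness from margins by convexity is a classical argument (Csiszár, 1975), and Theorem 1.2.2 resembles existence theorems for multi-marginal Schrödinger systems (Carlier and Laborde, 2020).

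The closest estimators we know are those of Cheng, Wei and Ying (1995) and of Cai, Wei and Wilcox (2000) for linear transformation models. They solve monotone estimating equations with inverse censoring weights. For linear effects and censoring only at the end of the study, the equations behind our convex criterion are of the type used in the latter paper. To our knowledge, it has not been shown before that the ordinary, unweighted residuals of censored data can be inverted.

Section 1.2 presents the results and the method, and Section 1.3 gives two applications. The proofs are collected in Section 1.4.

## 1.2 Residual plots and their inversion

The data are $n$ independent copies of $(T,\delta,X)$, where $T=\min(Z,C)$, $\delta=I(Z\le C)$ and $X=(X_1,\ldots,X_m)$ lies in a known set $\mathcal X\subseteq\mathbb R^m$. The lifetime $Z$ has a continuous marginal distribution and is independent of the censoring time $C$ given $X$. Write
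$$S(t|x)=P(Z>t\,|\,x),\qquad G(t|x)=P(C\ge t\,|\,x),$$
and let $F_C(dt|x)$ be the conditional law of $C$. Throughout, follow-up ends at a finite time $\tau$, so that $C\le\tau$, and $G(\tau|x)>0$ for all $x$. The distribution of $(T,\delta)$ is called the *pooled law*. Put $F(t)=P(T\le t)$ and $F_1(t)=P(T\le t,\delta=1)$.

By a *Cox model* we mean
$$S(t|x)=\exp\{-A_0(t)e^{g(x)}\},\qquad 0\le t\le\tau, \tag{1.1}$$
with $g$ bounded, $A_0$ continuous and nondecreasing, and $0=A_0(0)<A_0(\tau)<\infty$. A function is *additive* if it equals $\sum_j g_j(x_j)$ with bounded measurable $g_j$.

A *working model* is specified by a bounded predictor $\eta(x)$, which need not be related to $g$. The empty model has $\eta=0$. The population versions of the Breslow estimator, the Cox–Snell residual and the martingale residual are
$$A(t)=\int_0^t\frac{dF_1(u)}{\mathrm E[I(T\ge u)e^{\eta(X)}]},\qquad r=e^{\eta(X)}A(T),\qquad M=\delta-r. \tag{1.2}$$

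The covariate order method sorts the Cox–Snell residuals by $X_j$ and lays them end to end. It returns a hazard curve and a correspondence function, whose population versions are
$$\rho_j(x)=\frac{\mathrm E(\delta\,|\,X_j=x)}{\mathrm E(r\,|\,X_j=x)},\qquad s_j(x)=\mathrm E[rI(X_j\le x)].$$
We use these only through the *residual curves*
$$R_j(x)=\int_{(-\infty,x]}(\rho_j-1)\,ds_j=\mathrm E[MI(X_j\le x)],\qquad j=1,\ldots,m. \tag{1.3}$$
Given the law of $X_j$, the curve $R_j$ is equivalent to the martingale residual plot $\mathrm E(M|X_j=x)$.

### 1.2.1 Main theoretical results

Even in the most favourable case, the plot itself understates every contrast. For two samples this is the known bias of the ratio of observed to expected counts (Bernstein, Anderson and Pike, 1981).

**Proposition 1.2.1** *Assume (1.1) with $m=1$ and $g(X)$ not constant. Let $\eta=0$, and let $G$ be free of $x$. If $g(x)<g(x')$, then*
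$$0<\log\rho_1(x')-\log\rho_1(x)<g(x')-g(x).$$

To invert the plots, introduce the finite measures
$$\nu_x(dt)=G(t|x)e^{\eta(x)}\,dA(t)+F_C(dt|x) \tag{1.4}$$
on $[0,\tau]$. They are determined by the working fit $(\eta,A)$ and the censoring distribution. Write $\mu(x)=\mathrm E(M|X=x)$.

**Lemma 1.2.1** *Whether or not (1.1) holds,*
$$\int S(t|x)\,\nu_x(dt)=1-\mu(x),\qquad \mathrm E[S(t|X)\,\nu_X(dt)]=dF(t). \tag{1.5}$$

Thus the residual curves give the $m$ covariate margins of the measure $S(t|x)\nu_x(dt)P(X\in dx)$. Its time margin is the distribution of all observation times, censored or not.

**Theorem 1.2.1** *Let $(A_0,g)$ and $(A_0^*,g^*)$ be additive Cox models with the same covariate distribution and the same $G(t|x)$. Suppose that they have the same pooled law, the same working fit $(\eta,A)$ and the same residual curves $R_1,\ldots,R_m$. Then there is a constant $a$ such that $g^*(X)=g(X)+a$ almost surely and $A_0^*=e^{-a}A_0$ on $[0,\tau]$.*

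For the empty model, $A$ is a function of the pooled law. If $G$ is known to be free of $x$, it is also a function of the pooled law and need not be supplied.

The individual $g_j$ are determined up to constants whenever $g$ determines them. For example, suppose that the law of $X$ has a density of at least $1/K$ with respect to the product of its marginals. Then every additive $f$ satisfies
$$\sum_j\operatorname{Var}f_j(X_j)\le K\operatorname{Var}f(X). \tag{1.6}$$

The next theorem is a converse. It makes no proportional hazards assumption.

**Theorem 1.2.2** *Let $\eta=0$ and let $G$ be free of $x$. Suppose that, for some $K$, the law of $X$ has a density between $1/K$ and $K$ with respect to the product of its marginals, and that $1/K\le S(\tau|x)\le1-1/K$ for all $x$. Then there is an additive Cox model with the same covariate distribution, censoring distribution, pooled law and residual curves. It is unique in the sense of Theorem 1.2.1.*

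Under these conditions the residual curves contain exactly one additive Cox model. They hold no evidence about interactions or non-proportional hazards.

Some knowledge of the censoring is indispensable.

**Proposition 1.2.2** *Let $X$ be uniform on $\{1,2,3\}$ and let $\eta=0$. There are two Cox models with covariate-dependent censoring and $G(\tau|x)>0$, with relative risks $(1,2,3)$ and $(1,3,2)$, which have the same pooled law, the same $\rho_1$ and the same $s_1$.*

### 1.2.2 Method description

Put
$$\Gamma(u)=\exp(-e^u),\qquad \Phi(u)=\int_u^\infty\Gamma(v)\,dv.$$
Then $\Phi'=-\Gamma$ and $0<\Phi''\le1$. For additive $f$ and $F$-integrable $H$, Lemma 1.2.1 gives
$$\mathrm E\int\{\Phi(H+f)+(H+f)S\}\,d\nu_X=\mathrm E\Big[f+\int\Phi(H+f)\,d\nu_X\Big]+\int H\,dF-\sum_j\int f_j\,dR_j, \tag{1.7}$$
where $H+f$ stands for $H(t)+f(X)$. The integrand on the left is smallest when $\Gamma(H+f)=S$, that is, at the true model. The right side involves only the quantities listed in Theorem 1.2.1. We shall minimize an estimate of it.

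Let $\hat\eta$ be the working predictor actually used, which may have been fitted to the data. Let $\mathrm E_n$ denote the sample average. Define $\hat F,\hat F_1,\hat A,\hat r_i,\hat M_i$ and $\hat R_j$ by using $\mathrm E_n$ and $\hat\eta$ in the definitions above. Then
$$\sum_j\int f_j\,d\hat R_j=\mathrm E_n(f\hat M),\qquad \mathrm E_n\hat M=0.$$

Let $\tilde{\mathrm E}$ denote the average over $n$ independent draws from the covariate distribution. Their dependence on the data is unrestricted. They may be the study's own covariates, detached from the outcomes, or an external sample.

*Case (a): the empty model, with $G$ unknown and free of $x$.* Here $\nu_x=\nu$ does not depend on $x$, and $P(Z>t)=e^{-A(t)}$. Hence (1.5) gives $d\nu=e^A\,dF$. Estimating this measure and minimizing over $H$ leads to
$$Q(f)=\tilde{\mathrm E}f-\sum_j\int f_j\,d\hat R_j+\frac1n\sum_{l=1}^n\min_h\big\{h+e^{\hat r_l+1/n}\,\tilde{\mathrm E}\Phi(h+f)\big\}. \tag{1.8}$$
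The term $1/n$ ensures that each minimum is attained. Partial minimization preserves convexity, so $Q$ is convex.

*Case (b): any working model and any censoring.* Let $\hat G(t|x)$ correspond to a known or estimated censoring law on $[0,\tau]$. Define $\hat\nu_x$ by (1.4) from $\hat G$, $\hat\eta$ and $\hat A$. For each $f$, let $B_f$ be the right-continuous step function that starts at $b_f=1/(n\tilde{\mathrm E}e^f)$ and satisfies $dB_f=k_f\,d\hat A$, where
$$k_f(t)=\frac{\tilde{\mathrm E}\big[\hat G(t|X)\,e^{\hat\eta}\exp\{-B_f(t-)e^f\}\big]}{\tilde{\mathrm E}\big[\hat G(t|X)\,e^{f}\exp\{-B_f(t-)e^f\}\big]}. \tag{1.9}$$
This is a forward recursion over the failure times, in which expected risk sets replace the observed ones. Put
$$Q(f)=\tilde{\mathrm E}\Big[f+\int\Phi(\log B_f+f)\,d\hat\nu_X\Big]+\int\log B_f\,d\hat F-\sum_j\int f_j\,d\hat R_j. \tag{1.10}$$
We do not claim that (1.10) is convex.

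In both cases $Q$ is unchanged when a constant $a$ is added to $f$. In case (b) this follows from $B_{f+a}=e^{-a}B_f$.

### 1.2.3 Smoothing and accuracy

Assume (1.1), and assume that for a known $K\ge1$,
$$|g|\le K,\qquad 1/K\le A_0(\tau)\le K,\qquad G(\tau|x)\ge1/K. \tag{1.11}$$
In case (a), put $d_n=0$. In case (b), assume further that $|\eta|,|\hat\eta|\le K$ with $\eta$ nonrandom, and that $\hat G(\tau|x)\ge1/K$. Then put
$$d_n^2=\mathrm E_n(\hat\eta-\eta)^2+\tilde{\mathrm E}(\hat\eta-\eta)^2+\tilde{\mathrm E}\sup_t|\hat G(t|X)-G(t|X)|^2.$$
This vanishes when the working predictor is fixed in advance and the censoring law is known.

Let $V_1,V_2,\ldots$ be linear spaces of additive functions with finite dimensions $D_k$, and let the weights $w_k$ satisfy $\sum_k e^{-w_k}\le1$. Write $\mathcal F_k=\{f\in V_k:|f|\le K\text{ on }\mathcal X\}$. Using a penalty of the kind studied by Barron, Birgé and Massart (1999), let $\hat g$ minimize
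$$Q(f)+\Lambda(D_k+w_k)/n$$
over $k$ and $f\in\mathcal F_k$, to within $1/n$. The plots enter only through their integrals against the basis functions of the $V_k$, that is, in smoothed form. Since $g$ is defined only up to a constant, errors are measured by $\|f\|^2=\operatorname{Var}f(X)$.

**Theorem 1.2.3** *Assume the conditions of this subsection, in case (a) or case (b). There is a constant $c_1$, depending only on $K$, with the following property. If $\Lambda\ge c_1$ and $z\ge1$, then with probability at least $1-c_1e^{-z}$,*
$$\|\hat g-g\|^2\le c_1\Big[\inf_k\inf_{f\in\mathcal F_k}\Big\{\|f-g\|^2+\Lambda\frac{D_k+w_k}{n}\Big\}+\frac zn+d_n^2\Big]. \tag{1.12}$$

Apart from $d_n$, this is the familiar bound for least squares regression with complete records. Its constant does not depend on $m$ or on the covariate distribution. No smoothness of $G$ or differentiability of $A_0$ is needed, and $g$ itself need not be additive.

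## 1.3 Applications in Cox regression

### 1.3.1 Functional forms of many covariates

Let $\mathcal X=[0,1]^m$. Let $\Sigma(s,L)$ consist of the functions on $[0,1]$ that are bounded by $L$ and whose derivative of order $p=\lceil s\rceil-1$ is Hölder continuous with exponent $s-p$ and constant $L$.

Put $N=\lceil n^{1/(2s+1)}\rceil$. For nonempty $J\subseteq\{1,\ldots,m\}$, let $V_J$ consist of the sums $\sum_{j\in J}f_j(x_j)$ of piecewise polynomials of degree at most $p$ on $N$ equal intervals. Take $w_J=|J|\log(2m)$. Each plot then contributes only $(p+1)N$ numbers.

**Corollary 1.3.1** *In Theorem 1.2.3, let $d_n=0$. Let $g$ be additive with at most $k_0$ nonzero components, each in $\Sigma(s,L)$, and let $K\ge2k_0L$. Then*
$$\mathrm E\|\hat g-g\|^2\le c_2\Big(n^{-2s/(2s+1)}+\frac{\log m}{n}\Big),$$
*where $c_2$ depends only on $K,\Lambda,k_0,s$ and $L$. For fixed $k_0\ge1$ and $\log m\le n$, no estimator has maximal risk of smaller order, even if it uses the complete data and knows $A_0$ and $G$.*

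Where (1.6) holds, each functional form is recovered at this rate.

### 1.3.2 Example: Cox regression from log-rank statistics

Let $g(x)=\beta^{\mathsf T}x$, and consider case (a). For $f(x)=b^{\mathsf T}x$, the plots enter (1.8) only through the numbers
$$\int x\,d\hat R_j(x)=\frac1n\sum_{i=1}^nX_{ij}\{\delta_i-\hat A(T_i)\},\qquad j=1,\ldots,m.$$
These are the numerators of the $m$ marginal log-rank trend tests, divided by $n$. Score statistics from a null model are the basic output of large screening studies (see, for example, Bi et al., 2020). In case (a) they suffice for the joint regression, without a small-effect approximation.

Let $\Omega=\operatorname{Cov}(X)$ and $\mathcal B=\{b:|b^{\mathsf T}x|\le K\text{ on }\mathcal X\}$. Write $Q(b)$ for (1.8) at $f(x)=b^{\mathsf T}x$.

**Corollary 1.3.2** *Assume case (a), (1.11), $g(x)=\beta^{\mathsf T}x$, $\mathcal X\subseteq[-1,1]^m$ and $n\ge3$. There is a constant $c_3$, depending only on $K$, for which the following hold.*

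*(i) Let $\hat\beta$ minimize $Q$ over $\mathcal B$, and let $z\ge1$. With probability at least $1-c_3e^{-z}$,*
$$(\hat\beta-\beta)^{\mathsf T}\Omega(\hat\beta-\beta)\le c_3(m+z)/n.$$

*(ii) Let $\beta$ have at most $k_0\ge1$ nonzero entries, and let $\Omega$ have smallest eigenvalue $\omega>0$. Let $\hat\beta$ minimize $Q(b)+\lambda\|b\|_1$ over $\mathcal B$, where $\lambda\ge c_3\{\log(mn)/n\}^{1/2}$. With probability at least $1-c_3/n$,*
$$(\hat\beta-\beta)^{\mathsf T}\Omega(\hat\beta-\beta)\le c_3k_0\lambda^2/\omega.$$

Both estimators are solutions of convex programs.

## 1.4 Proofs

### 1.4.1 Proofs of Lemma 1.2.1 and Theorem 1.2.1

From (1.2),
$$1-M=I(Z>C)+e^{\eta(X)}\int I(T\ge t)\,dA(t).$$
Given $X=x$, the first term has mean $\int S(t|x)F_C(dt|x)$. Since $A$ is continuous, the second has mean $e^{\eta(x)}\int S(t|x)G(t|x)\,dA(t)$. This is the first identity in (1.5). The second is the sum of
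$$\mathrm E[S(t|X)F_C(dt|X)]=P(T\in dt,\delta=0)\quad\text{and}\quad\mathrm E[S(t|X)G(t|X)e^{\eta}]\,dA(t)=dF_1(t).$$
The lemma is proved.

For the theorem, note that the two models have the same measures $\nu_x$. They also satisfy
$$\mathrm E[GSe^g]\,dA_0=dF_1=\mathrm E[GS^*e^{g^*}]\,dA_0^*.$$
Both expectations are bounded away from zero and infinity on $[0,\tau]$, and so is the denominator in (1.2). Hence each of $dA_0$, $dA_0^*$ and $dA$ is bounded by a constant multiple of each of the others. In particular, $A_0$ and $A_0^*$ vanish on the same set. Put $D=0$ on that set and $D=\log(A_0^*/A_0)$ elsewhere. Then $D$ is bounded.

Consider the finite signed measure
$$\sigma(dx,dt)=\{S(t|x)-S^*(t|x)\}\,\nu_x(dt)\,P(X\in dx).$$
By the lemma, its $t$-margin and all its $x_j$-margins vanish. As $g^*-g$ is additive,
$$\int\{D(t)+g^*(x)-g(x)\}\,\sigma(dx,dt)=0.$$
Where $A_0(t)=0$ we have $S=S^*$. Elsewhere $S-S^*$ has the same sign as $D+g^*-g$, because $\Gamma$ is strictly decreasing. Therefore $D+g^*-g=0$ almost everywhere on $\{A_0>0\}$ with respect to $\nu_x(dt)P(X\in dx)$.

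Every $\nu_x$ has an atom of size $G(\tau|x)>0$ at $\tau$. Hence $g^*-g=-D(\tau)=:a$ almost surely. It follows that the continuous function $A_0^*-e^{-a}A_0$ vanishes $dA$-almost everywhere. The relatively open set where it is nonzero therefore carries no mass of $dA_0$ or $dA_0^*$. On each component of that set the function is constant, and it vanishes at the left endpoint. So the set is empty. ∎

### 1.4.2 Proof of Theorem 1.2.2

Put $\bar S(t)=\mathrm ES(t|X)$ and $I_0=\{t\le\tau:\bar S(t)<1\}$. The measure $\nu$ is free of $x$, we have $\tau\in I_0$, and $\gamma=\nu\{\tau\}>0$. For bounded $f$ define
$$\Psi(f)=\int_{I_0}\min_h\mathrm E\big[\Phi(h+f)+(h+f)S(t|X)\big]\,\nu(dt).$$
The inner minimum is attained at the unique $h_f(t)$ with $\mathrm E\Gamma(h_f(t)+f)=\bar S(t)$.

Since $\Phi(u)\ge\max(-u,0)-1$, we have
$$\Phi(u)+uq\ge\min(q,1-q)|u|-1,\qquad 0\le q\le1.$$
Keeping the term in $|u|$ only at $t=\tau$ gives
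$$\Psi(f)\ge\frac\gamma K\min_h\mathrm E|h+f|-\nu(I_0). \tag{1.13}$$
Also $\Psi(0)\le\nu(I_0)$, because $\Phi(0)\le1$.

The functional $\Psi$ is convex, Lipschitz in $L^1$, and unchanged by adding constants. Its derivative in a bounded direction $v$ is $\mathrm E[v\,\psi_f]$, where
$$\psi_f(x)=\int_{I_0}\{S(t|x)-\Gamma(h_f(t)+f(x))\}\,\nu(dt).$$
Differentiation under the integral is allowed because this integrand is bounded.

Fix $b>0$, and minimize $\Psi(\sum_jf_j)$ subject to $|f_j|\le b$ for all $j$. A minimizer $f$ exists by weak compactness in $L^2$. Put $f_j^\circ=f_j-\mathrm Ef_j$ and $f^\circ=\sum_jf_j^\circ$. We bound these functions independently of $b$, first in mean and then uniformly.

Since $\Psi(f)\le\Psi(0)$, (1.13) bounds $\min_h\mathrm E|h+f|$. By the lower density bound, the mean of $|f^\circ|$ under the product of the marginals is then bounded. Under that product law, $f_j^\circ$ is the conditional mean of $f^\circ$ given $X_j$. Hence $\sum_j\mathrm E|f_j^\circ|\le L_0$, with $L_0$ independent of $b$.

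Markov's inequality, applied to $\mathrm E\Gamma(h_{f^\circ}(t)+f^\circ)=\bar S(t)\in(0,1)$, now gives $|h_{f^\circ}(t)|\le\bar h(t)$ on $I_0$. Here $\bar h(t)$ is a finite function of $\bar S(t)$ and $L_0$. By the upper density bound,
$$\mathrm E\big(|f^\circ-f_j^\circ|\,\big|\,X_j\big)\le KL_0.$$
On the set $\{f_j^\circ>L_1\}$ it follows that
$$\mathrm E(\psi_f|X_j)\ge\frac\gamma K-\int_{I_0}\Big\{\Gamma\big(L_1/2-\bar h(t)\big)+\frac{2KL_0}{L_1}\Big\}\,\nu(dt).$$
By dominated convergence, the right side is positive for some $L_1$ independent of $b$. The same argument with $1-S$ and $1-\Gamma$ gives $\mathrm E(\psi_f|X_j)<0$ on $\{f_j^\circ<-L_1\}$, after increasing $L_1$ if necessary.

Lowering $f_j$ slightly on the first set, or raising it slightly on the second, respects the constraint. Either change would reduce $\Psi$ if the set had positive probability. Thus $|f_j^\circ|\le L_1$ almost surely.

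Now take $b>L_1$. Then $g=f^\circ$ is a minimizer at which no constraint is active, so
$$\mathrm E(\psi_g|X_j)=0,\qquad j=1,\ldots,m. \tag{1.14}$$
Define $A_0(t)$ by $\mathrm E\exp\{-A_0(t)e^g\}=\bar S(t)$. This function is continuous and nondecreasing, and it equals $e^{h_g}$ on $I_0$. The Cox model $(A_0,g)$ has marginal survival function $\bar S$. With the given independent censoring, it therefore has the given pooled law, the same $A$ and the same $\nu$. Outside $I_0$ both conditional survival functions equal one. By (1.5) and (1.14), the residual curves agree. Uniqueness follows from Theorem 1.2.1. ∎

### 1.4.3 Proofs of Propositions 1.2.1 and 1.2.2

Put $\lambda=e^{g(x)}$. The numerator of $\rho_1(x)$ is $1-\mathrm Ee^{-\lambda A_0(C)}$, which increases strictly with $\lambda$. The denominator is $\int e^{-\lambda A_0}G\,dA$, which decreases. This gives the first inequality of Proposition 1.2.1.

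The numerator also equals $\lambda\int e^{-\lambda A_0}G\,dA_0$. Moreover $dA=\kappa\,dA_0$, where $\kappa(t)=\mathrm E(e^g|Z>t)$ is a strictly decreasing function of $A_0(t)$. So $\lambda/\rho_1$ is the mean of $\kappa$ under the probability measure proportional to $e^{-\lambda A_0}G\,dA_0$. Its derivative in $\lambda$ is $-\operatorname{Cov}(\kappa,A_0)>0$. This gives the second inequality. ∎

For Proposition 1.2.2, take $\tau=1$ and $e^{g(x)}=x$. Call a smooth function $v$ on $[0,1]$ admissible if $v(0)=0$, $\int v=0$ and $-1/3<v<1/6$. Put
$$p_1=p_2=\tfrac13+v,\qquad p_3=\tfrac13-2v,\qquad\kappa=\sum_xxp_x=2-3v.$$
The integral
$$\int_0^1\frac{2p_2-3p_3}{\kappa}\,dt=\int_0^1\frac{8v-1/3}{2-3v}\,dt$$
equals $-1/6$ at $v=0$. It equals $1/9$ for the step function with value $1/6$ on $[0,2/3)$ and $-1/3$ afterwards, and this step function is an $L^1$ limit of admissible functions. The admissible set is convex, so the integral vanishes for some admissible $v$. Fix such a $v$.

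Take the baseline hazard $\alpha_0(t)=e^{L(t-1)}/\kappa(t)$. In group $x$, take the censoring hazard $L-p_x'/p_x-x\alpha_0$, which is nonnegative for large $L$. Everyone remaining at time 1 is censored. Then
$$P(T\ge t,X=x)=p_x(t)e^{-Lt},\qquad dF_1=e^{-L}dt,\qquad dA=e^{L(t-1)}dt.$$
Consequently
$$\mathrm E[rI(X=x)]=e^{-L}/3,\qquad \mathrm E[\delta I(X=x)]=e^{-L}\int_0^1 \frac{xp_x}{\kappa}\,dt.$$
Both quantities are the same for $x=2$ and $x=3$. Exchanging these two labels gives the second model. ∎

### 1.4.4 Proof of Theorem 1.2.3

In this proof, the constants in $\lesssim$ and $O(\cdot)$ and the positive constants $c$ depend only on $K$. We extend $Q$ to all bounded $f$ by writing $\mathrm E_n(f\hat M)$ for the term containing the $\hat R_j$.

Put $\varepsilon=(z/n)^{1/2}+d_n$. We may assume that $\varepsilon\le c$, since otherwise (1.12) follows from $\|\hat g-g\|^2\le4K^2$. The main step is the following expansion.

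**Lemma 1.4.1** *Outside an event of probability $O(e^{-z})$, if $\varepsilon\le c$, then for all $f$ with $|f|\le3K$, and with $\Delta=f-g$,*
$$Q(f)-Q(g)=W(\Delta)-\{\mathrm E_n(\Delta M)-\tilde{\mathrm E}(\Delta\mu)\}+O(\varepsilon)\{(\mathrm E_n\Delta^2)^{1/2}+(\tilde{\mathrm E}\Delta^2)^{1/2}\}, \tag{1.15}$$
*where*
$$\tilde{\mathrm E}\Delta^2-(\tilde{\mathrm E}\Delta)^2\lesssim W(\Delta)\lesssim\tilde{\mathrm E}\Delta^2. \tag{1.16}$$

*Proof.* Let $\|u\|_V$ be the supremum of $|u|$ plus the total variation of $u$ on $[0,\tau]$. We shall repeatedly use integration by parts in the form
$$\Big|\int u\,d\sigma\Big|\lesssim\|u\|_V\,\sup_t|\sigma[0,t]|. \tag{1.17}$$

*Preliminary bounds.* Let $U_1,\ldots,U_n$ be independent copies of a random function with values in $[0,1]$ that is either nondecreasing and right-continuous, or nonincreasing and left-continuous. Then
$$P\Big(\sup_t\Big|\frac1n\sum_iU_i(t)-\mathrm EU_1(t)\Big|>(z/n)^{1/2}\Big)\le3e^{-z}. \tag{1.18}$$
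Indeed, for indicator functions the inequality of Massart (1990) says that the supremum $Y$ satisfies $P(Y>y)\le2e^{-2ny^2}$. Hence $\mathrm Ee^{nY^2}\le3$. In general, $U_i(t)$ is the conditional mean of $I\{\xi_i\le U_i(t)\}$ for independent uniform variables $\xi_i$. Jensen's inequality preserves the moment bound, and Markov's inequality gives (1.18).

After rescaling, apply (1.18) under $\mathrm E_n$ to
$$I(T\le t),\qquad\delta I(T\le t),\qquad I(T\ge t)e^\eta,$$
and under $\tilde{\mathrm E}$ to
$$S(t|X),\qquad GSe^\eta,\qquad GSe^g,\qquad\int_{[0,t]}S\,d\nu_X.$$
We work on the event that all seven deviations are $O(\varepsilon)$.

On this event at least $cn$ observations have $T_i=\tau$, so the denominator of $\hat A$ is at least $c$. It differs by $O(\varepsilon)$ from the denominator of $A$. Using (1.17) we obtain
$$\sup_t|\hat A-A|\lesssim\varepsilon,\qquad c\le\hat A(\tau)\lesssim1.$$
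Therefore $|\hat M_i-M_i|\lesssim\varepsilon+|\hat\eta-\eta|(X_i)$, and
$$\mathrm E_n(\Delta\hat M)=\mathrm E_n(\Delta M)+O(\varepsilon)(\mathrm E_n\Delta^2)^{1/2}. \tag{1.19}$$

*Case (a).* Put $u_l=\exp(-\hat r_l-1/n)$, so that $c\le u_l<1$. The minimizer $h_l(f)$ in (1.8) solves $\tilde{\mathrm E}\Gamma(h+f)=u_l$. It follows that
$$e^{-3K}\le \frac{e^{h_l(f)}}{\hat r_l+1/n}\le e^{3K}.$$
Let $f_\theta=g+\theta\Delta$ for $0\le\theta\le1$. Implicit differentiation gives
$$\frac{d^2}{d\theta^2}Q(f_\theta)=\frac1n\sum_l\frac1{u_l}\min_a\tilde{\mathrm E}\big[\Phi''(h_l(f_\theta)+f_\theta)(\Delta-a)^2\big].$$
This is $O(\tilde{\mathrm E}\Delta^2)$. For the indices with $T_l=\tau$, the argument of $\Phi''$ is bounded, so $\Phi''\ge c$ there. Hence the second-order Taylor remainder satisfies (1.16). We take it as $W(\Delta)$.

The first derivative at $\theta=0$ is $\tilde{\mathrm E}[\Delta(1-\hat w)]-\mathrm E_n(\Delta\hat M)$, where
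$$\hat w(x)=\frac1n\sum_l\frac{\Gamma(h_l(g)+g(x))}{u_l}.$$
The function $b\mapsto\tilde{\mathrm E}\exp(-be^g)$ has slope at most $-c$ on the bounded range in question. At $b=A_0(T_l)$ its value is $e^{-A(T_l)}+O(\varepsilon)=u_l+O(\varepsilon)$. Thus $e^{h_l(g)}=A_0(T_l)+O(\varepsilon)$. By (1.17), $d\nu=e^A\,dF$ and (1.5), we have uniformly in $x$
$$\hat w(x)=\int S(t|x)e^{A(t)}\,d\hat F(t)+O(\varepsilon)=1-\mu(x)+O(\varepsilon).$$
Together with (1.19), this proves (1.15).

*Case (b).* By (1.9), $e^{-4K}\le k_f\le e^{4K}$. Hence $c\le B_f(\tau)\lesssim1$, and the numerator and denominator in (1.9) are both at least $c$. We proceed in three steps.

First we show that
$$\sup_t|B_g-A_0|\lesssim\varepsilon. \tag{1.20}$$
We have $dA_0=k\,dA$, where $k=\mathrm E[GSe^\eta]/\mathrm E[GSe^g]$ and $\|k\|_V\lesssim1$. The preliminary bounds give $|k_g-k|(t)\lesssim\varepsilon+|B_g-A_0|(t-)$. Now
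$$B_g(t)-A_0(t)=b_g+\int_{[0,t]}(k_g-k)\,d\hat A+\int_{[0,t]}k\,d(\hat A-A).$$
By (1.17),
$$|B_g-A_0|(t)\lesssim\varepsilon+\int_{[0,t]}|B_g-A_0|(u-)\,d\hat A(u).$$
The discrete Gronwall inequality gives (1.20).

Second, put $D=\log B_f-\log B_g$. We show that
$$\|D\|_V\lesssim\tilde{\mathrm E}|\Delta|. \tag{1.21}$$
We have $|b_f/b_g-1|\lesssim\tilde{\mathrm E}|\Delta|$ and $|k_f-k_g|(t)\lesssim\tilde{\mathrm E}|\Delta|+|B_f-B_g|(t-)$. Gronwall's inequality bounds $\sup|B_f-B_g|$, and hence $\sup|k_f-k_g|$, by $O(\tilde{\mathrm E}|\Delta|)$. Integration against $d\hat A$ then gives $\|B_f-B_g\|_V\lesssim\tilde{\mathrm E}|\Delta|$.

The norm $\|\cdot\|_V$ is submultiplicative. So the exponential map is Lipschitz on bounded sets, and the reciprocal is Lipschitz on bounded sets of functions that stay above $c$. Since $\|\hat G(\cdot|x)\|_V\le2$, formula (1.9) yields
$$\|k_f/k_g-1\|_V\lesssim\tilde{\mathrm E}|\Delta|.$$

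Let $t_1<t_2<\cdots$ be the failure times. The successive values of $B_f/B_g$ are running weighted averages of the sequence
$$\frac{b_f}{b_g},\quad\frac{k_f(t_1)}{k_g(t_1)},\quad\frac{k_f(t_2)}{k_g(t_2)},\quad\ldots$$
The weights are $b_g$ and the jumps of $B_g$. Running averages do not increase the supremum. They do not increase the variation either, because they map each unit step to a monotone sequence in $[0,1]$. As $B_f/B_g\ge c$, (1.21) follows.

Third, put $\hat S(t|x)=\exp\{-B_g(t)e^{g(x)}\}$, and define
$$\hat w(x)=\int\hat S\,d\hat\nu_x,\qquad\hat\sigma(dt)=\tilde{\mathrm E}[\hat S(t|X)\hat\nu_X(dt)].$$
Adding and subtracting the linear term in (1.10) gives the identity
$$Q(f)-Q(g)=W(\Delta)+\tilde{\mathrm E}[\Delta(1-\hat w)]-\mathrm E_n(\Delta\hat M)+\int D\,(d\hat F-d\hat\sigma), \tag{1.22}$$
where
$$W(\Delta)=\tilde{\mathrm E}\int\big\{\Phi(\log B_f+f)-\Phi(\log B_g+g)+\hat S\,(D+\Delta)\big\}\,d\hat\nu_X.$$
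The integrand lies between $0$ and $(D+\Delta)^2/2$. With (1.21), this gives the upper bound in (1.16). At $t=\tau$, where $\hat\nu_x$ has mass at least $1/K$, both arguments of $\Phi$ are bounded. So $W(\Delta)\ge c\,\tilde{\mathrm E}(D(\tau)+\Delta)^2$, which gives the lower bound.

By (1.17) and (1.20), for every $x$,
$$\sup_t\Big|\int_{[0,t]}\hat S\,d\hat\nu_x-\int_{[0,t]}S\,d\nu_x\Big|\lesssim\varepsilon+|\hat\eta-\eta|(x)+\sup_t|\hat G-G|(t|x).$$
The first identity in (1.5) now gives $\tilde{\mathrm E}(1-\hat w-\mu)^2\lesssim\varepsilon^2$. The second identity, with the preliminary bounds, gives $\sup_t|\hat F(t)-\hat\sigma[0,t]|\lesssim\varepsilon$. By (1.17) and (1.21), the last term of (1.22) is therefore $O(\varepsilon)\tilde{\mathrm E}|\Delta|$. Together with (1.19), this proves (1.15). ∎

*Completion of the proof.* Since $Q$ ignores constants, we may replace $f\in\mathcal F_k$ by $f-\mathrm E(f-g)$, which is bounded by $3K$. Then $\Delta$ has mean zero, $|\Delta|\le4K$ and $\mathrm E\Delta^2=\|f-g\|^2$. Moreover, $\Delta$ lies in a fixed linear space of dimension at most $D_k+2$.

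Let $\phi(\Delta)$ be any of $\Delta$, $\Delta^2$, $\Delta\mu$ and $\Delta M$. Each is Lipschitz in $\Delta$ on this range and vanishes at zero. We claim that for $0<a\le1$ and $y\ge1$, outside an event of probability $2e^{-y}$,
$$|(\mathrm E_n-\mathrm E)\phi(\Delta)|\le a\,\mathrm E\Delta^2+c_a(D_k+y)/n\qquad\text{for all }f\in\mathcal F_k, \tag{1.23}$$
where $c_a$ depends only on $a$ and $K$. The same holds under $\tilde{\mathrm E}$ for the first three choices of $\phi$.

To see this, consider the supremum of the left side over $\mathrm E\Delta^2\le q$. Symmetrization, contraction and the Cauchy–Schwarz inequality in an orthonormal basis bound its mean by $O(\{q(D_k+2)/n\}^{1/2})$. By Bousquet's inequality, with probability at least $1-e^{-y'}$ it is at most twice its mean plus $O(\{qy'/n\}^{1/2}+y'/n)$. These tools are in Boucheron, Lugosi and Massart (2013, chapters 11 and 12).

Apply this with $q_i=2^i(D_k+y)/n$ and $y'=y+i$, for $i=0,1,\ldots$. The resulting bound is at most $aq_i/2+c_a(D_k+y)/n$. For a given $\Delta$, choose the least $i$ with $\mathrm E\Delta^2\le q_i$. Then $q_i\le2\mathrm E\Delta^2+q_0$, and (1.23) follows after enlarging $c_a$.

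Now take $y=z+w_k$ and sum the exceptional probabilities over $k$. Insert (1.23), with $a$ small, in Lemma 1.4.1. We use
$$\mathrm E(\Delta M)=\mathrm E(\Delta\mu),\qquad(\tilde{\mathrm E}\Delta)^2\le4K|\tilde{\mathrm E}\Delta|,\qquad\varepsilon u\le au^2+\varepsilon^2/a.$$
Outside an event of probability $O(e^{-z})$ we obtain, for all $k$ and all $f\in\mathcal F_k$,
$$c\|f-g\|^2-c^{-1}\pi_k\le Q(f)-Q(g)\le c^{-1}\{\|f-g\|^2+\pi_k\},\qquad\pi_k=\frac{D_k+w_k+z}{n}+d_n^2.$$
Apply the left inequality to $\hat g$. If $\Lambda\ge c^{-1}$, the penalty of the selected space covers its term $c^{-1}(D_k+w_k)/n$. The minimizing property of $\hat g$ and the right inequality then give (1.12). ∎

### 1.4.5 Proofs of Corollaries 1.3.1 and 1.3.2

For Corollary 1.3.1, note that $\sum_Je^{-w_J}\le e^{1/2}-1<1$. Piecewise Taylor polynomials approximate each nonzero $g_j$ uniformly to within $LN^{-s}$, and their sum is bounded by $2k_0L\le K$. The corresponding space has dimension at most $k_0(p+1)N$. Insert this in (1.12) and integrate over $z$ to obtain the upper bound.

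For the lower bound, let $X$ be uniform, $A_0(t)=t$ and $C=\tau=1$. The Kullback–Leibler divergence between the complete samples under $g$ and $g^*$ is
$$n\,\mathrm E\int_0^1S(t|X)\{e^g(g-g^*)-e^g+e^{g^*}\}\,dt\lesssim n\,\mathrm E(g-g^*)^2.$$
We use Fano's method (Tsybakov, 2009, Theorem 2.5). Suppose that $q+1\ge3$ hypotheses are at squared distances at least $v$ from each other, and that their divergences from the first are at most $(\log q)/10$. Then the minimax risk is at least an absolute constant times $v$.

Let $\chi$ be a nonzero smooth function with integral zero and support in $(0,1)$, and let $a$ be a small constant. Consider the functions
$$aN^{-s}\sum_{l=0}^{N-1}\epsilon_l\,\chi(Nx_1-l),\qquad\epsilon_l\in\{0,1\},$$
with $N$ increased to 8 if it is smaller. The Varshamov–Gilbert bound provides the zero function and at least $2^{N/8}$ others, at squared distances of order $a^2N^{-2s}$. Their divergences are $O(a^2N)$. This gives the term $n^{-2s/(2s+1)}$. For $m\ge2$, the zero function and the $m$ functions $a(\log m/n)^{1/2}(x_j-1/2)$ give the term $(\log m)/n$ in the same way. ∎

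Part (i) of Corollary 1.3.2 is Theorem 1.2.3 with a single space and weight zero.

For part (ii), put $\lambda_0=\{\log(mn)/n\}^{1/2}$. For $b\in\mathcal B$ write $u=b-\beta$ and $\Delta=u^{\mathsf T}(X-\mathrm EX)$. Over $\|u\|_1\le q$, symmetrization and contraction bound the expected supremum of each deviation in (1.23) by $O(q\lambda_0)$. Since $|\phi(\Delta)|\lesssim q$, the bounded differences inequality gives the same order with probability at least $1-n^{-2}$.

Take a union bound over the dyadic values of $q$ between $1/n$ and $2\sqrt n$. For $\|u\|_1>\sqrt n$ it suffices that $\phi(\Delta)$ is bounded. Thus, outside an event of probability $O(1/n)$, all the deviations are $O(\lambda_0\|u\|_1+\lambda_0^2)$.

Lemma 1.4.1 with $z=\log n$ now gives
$$c\,u^{\mathsf T}\Omega u\le Q(b)-Q(\beta)+c^{-1}(\lambda_0\|u\|_1+\lambda_0^2).$$
The finitely many $n$ for which $\varepsilon>c$ are covered by increasing $c_3$.

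Take $b=\hat\beta$ and $\lambda\ge\lambda_0/c$, and let $J$ be the support of $\beta$. The minimizing property gives $Q(\hat\beta)-Q(\beta)\le\lambda(\|u_J\|_1-\|u_{J^c}\|_1)$. Hence
$$c\,u^{\mathsf T}\Omega u\le2\lambda\|u_J\|_1+\lambda_0^2/c\le2\lambda\,(k_0\,u^{\mathsf T}\Omega u/\omega)^{1/2}+\lambda_0^2/c.$$
Since $\omega\le1$, solving this inequality proves (ii). ∎

## 1.5 Conclusions

In a bounded additive Cox model with a positive chance of complete follow-up, large effects and dependent covariates distort the residual plots without destroying the functional forms. Given the covariate distribution, the pooled outcomes and the working fit, the distortion can be removed whenever censoring is independent of the covariates or has a known conditional law. For smooth effects this costs nothing in the rate of convergence. An unknown dependence of the censoring on the covariates can destroy the information, as Proposition 1.2.2 shows.

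The inversion uses the correspondence function of the covariate order method as well as its hazard curve. We have not shown that the hazard curves alone would suffice. Our optimality statements concern rates: the constants grow with the bound on the effects, and no claim of asymptotic efficiency is made. It also remains open whether the rate in case (b) can be attained by a convex criterion.

## References

1. Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization, *Probability Theory and Related Fields* **113**: 301–413.

2. Bernstein, L., Anderson, J. and Pike, M. C. (1981). Estimation of the proportional hazard in two-treatment-group clinical trials, *Biometrics* **37**: 513–519.

3. Bi, W., Fritsche, L. G., Mukherjee, B., Kim, S. and Lee, S. (2020). A fast and accurate method for genome-wide time-to-event data analysis and its application to UK Biobank, *American Journal of Human Genetics* **107**: 222–233.

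4. Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press, Oxford.

5. Cai, T., Wei, L. J. and Wilcox, M. (2000). Semiparametric regression analysis for clustered failure time data, *Biometrika* **87**: 867–878.

6. Carlier, G. and Laborde, M. (2020). A differential approach to the multi-marginal Schrödinger system, *SIAM Journal on Mathematical Analysis* **52**: 709–717.

7. Cheng, S. C., Wei, L. J. and Ying, Z. (1995). Analysis of transformation models with censored data, *Biometrika* **82**: 835–845.

8. Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems, *Annals of Probability* **3**: 146–158.

9. Grambsch, P. M., Therneau, T. M. and Fleming, T. R. (1995). Diagnostic plots to reveal functional form for covariates in multiplicative intensity models, *Biometrics* **51**: 1469–1482.

10. Hiabu, M., Mammen, E., Martínez-Miranda, M. D. and Nielsen, J. P. (2021). Smooth backfitting of proportional hazards with multiplicative components, *Journal of the American Statistical Association* **116**: 1983–1993.

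11. Huang, J. (1999). Efficient estimation of the partly linear additive Cox model, *Annals of Statistics* **27**: 1536–1563.

12. Kvaløy, J. T. and Lindqvist, B. H. (2003). Estimation and inference in nonparametric Cox-models: Time transformation methods, *Computational Statistics* **18**: 205–221.

13. Kvaløy, J. T. and Lindqvist, B. H. (2004). The covariate order method for nonparametric exponential regression and some applications in other lifetime models, in *Parametric and Semiparametric Models with Applications to Reliability, Survival Analysis, and Quality of Life*, Birkhäuser, Boston.

14. León, L. F. and Tsai, C.-L. (2004). Functional form diagnostics for Cox's proportional hazards model, *Biometrics* **60**: 75–84.

15. Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals, *Biometrika* **80**: 557–572.

16. Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability* **18**: 1269–1283.

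17. Therneau, T. M. and Grambsch, P. M. (2000). *Modeling Survival Data: Extending the Cox Model*, Springer-Verlag, New York.

18. Therneau, T. M., Grambsch, P. M. and Fleming, T. R. (1990). Martingale-based residuals for survival models, *Biometrika* **77**: 147–160.

19. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
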